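\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\nm}[1]{\left\|#1\right\|}
\newcommand{\real}{\mathbb{R}}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{define}{Definition}[section]
\title{The Exact Step Size Window of Regularized Hard Thresholding Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Regularized hard thresholding pursuit (RHTP) adds the gradient of a regularizer to the support selection step of hard thresholding pursuit (HTP). Mukhopadhyay and Chakraborty showed that it recovers every $K$-sparse vector in $cK$ iterations, $c>1$, if the step size lies in a window determined by the regularizer and the restricted isometry constants. In this paper we replace that window by a necessary and sufficient one, for every bound $\delta$ on the restricted isometry constant of order $3K$. The exact window extends from order $\delta$ to order $1/\delta$, whereas the earlier one stays in a fixed compact interval as $\delta\to0$. Inside the exact window, RHTP converges linearly and reaches the noise level in $\mathcal O(K)$ iterations. Outside it, RHTP started from zero can stall or cycle forever. We also show that the original hypothesis gives recovery in $K$ iterations, and that no regularizer can lower this number.
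\end{abstract}
\begin{IEEEkeywords}
Compressed sensing, Hard Thresholding Pursuit (HTP), regularization, step size, restricted isometry property.
\end{IEEEkeywords}

\section{Introduction}
Compressed sensing seeks to recover a vector $\bv x^\star\in\real^n$ with at most $K$ nonzero entries from measurements $\bv y=\bv{\Phi x}^\star+\bv e$, where $\bv\Phi$ is an $m\times n$ matrix, typically with $m\ll n$, and $\bv e$ is noise. If the restricted isometry constants $\delta_s$ of $\bv\Phi$ are small, this can be done by $l_1$-minimization~\cite{CT} or by greedy methods. Among the latter, hard thresholding pursuit (HTP) alternates between selecting a support by a thresholded gradient step of size $\mu$ and solving a least squares problem on that support.

Foucart~\cite{F} proved that HTP with $\mu=1$ succeeds if $\delta_{3K}<1/\sqrt3$. Applied to $\sqrt\mu\,\bv\Phi$, this covers the step sizes
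\begin{equation}\label{eq:foucart}
\frac{1-1/\sqrt3}{1-\delta_{3K}}<\mu<\frac{1+1/\sqrt3}{1+\delta_{3K}}.
\end{equation}
Other sufficient ranges follow from the work of Jain, Tewari and Dhillon~\cite{JTD} and, recently, of Meng and Zhao~\cite{MZ}. Like \eqref{eq:foucart}, they remain bounded away from $0$ and $\infty$ however small the isometry constants are. Bouchot, Foucart and Hitczenko~\cite{BFH} bounded the number of iterations of HTP by $cK$ with $c>1$. Recovery in $K$ iterations is known under a coherence condition~\cite[Ch.~5]{FR}, which requires far more measurements.

Mukhopadhyay and Chakraborty~\cite{MC} introduced regularized HTP (RHTP), whose selection step also uses the gradient of a regularizer $\sum_j\gamma_jg_j(x_j)$. Let $l$ and $L<1$ be lower and upper bounds for the curvatures $\gamma_jg_j''$ on intervals that contain $0$ and the entries of the iterates, and put $a=1-L$, $b=1-l$. Their main theorem~\cite[Theorem IV.5]{MC} gives recovery in $cK$ iterations when
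\begin{equation}\label{eq:MC}
\frac{(1-1/\sqrt3)\,b}{1-\delta_{3K}}<\mu<\frac{a^2}{b\,(1+\delta_{2K})}.
\end{equation}
Here $c=\ln(4/\rho_{3K}^2)/\ln(1/\rho_{3K}^2)>1$, where $\rho_{3K}$ is their contraction factor. Condition \eqref{eq:MC} forces $\mu<a$ and $b/a<1.54$, even for an orthogonal matrix.

In this paper we determine the exact condition. We show in Theorem~\ref{thm:main} that recovery is guaranteed for all matrices with $\delta_{3K}<\delta$ if and only if
\begin{equation}\label{eq:window}
\frac{\delta}{1-\delta^2}\,b\le\mu\le a\,U(\delta,\omega).
\end{equation}
The function $U$ is given in \eqref{eq:U} and satisfies $U(\delta,\omega)\sim1/\delta$ as $\delta\to0$. The number $\omega$ measures how differently the regularizer treats different coordinates. One may always take $\omega=b/a$, and one may take $\omega=1$ if all coordinates have the same even penalty. In that case we obtain a necessary and sufficient condition for each individual regularizer. To our knowledge the exact window is new for HTP ($a=b=\omega=1$) as well. Throughout \eqref{eq:window} we prove linear convergence, stability under noise, and an $\mathcal O(K)$ iteration bound. On a smaller region, which contains all of \eqref{eq:MC}, we reduce the bound to $K$ and show that this is optimal.

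The analyses in \cite{F,MC} estimate the whole gradient step, and so pay for the distance of $\mu$ from a nominal value. After a least squares step, however, the iterate and the gradient have disjoint supports, and $\mu$ matters only when an old index competes with a new one. Cartis and Thompson~\cite{CaT} use such a comparison to study fixed points of iterative hard thresholding. We use it at every iteration. To reach the exact upper endpoint, we also apply the isometry property to combinations of two consecutive errors and construct a Lyapunov function coordinate by coordinate. This is in the spirit of the quadratic constraint method of Lessard, Recht and Packard~\cite{LRP}.

\section{Preliminaries}
The following notation is used throughout.
\begin{enumerate}
\item $\nm\cdot$ is the Euclidean or the operator norm, and the superscript $t$ denotes transposition. The vector $\bv u_S$ agrees with $\bv u$ on $S$ and is zero elsewhere.
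\item $\Lambda=\supp(\bv x^\star)$, $|\Lambda|\le K$, and $E(S)=\|\bv x^\star_{\Lambda\setminus S}\|^2$ is the energy missed by $S$.
\item For $|S|\le K$, $\bv x(S)$ minimizes $\nm{\bv\Phi(\bv x^\star-\bv z)}$ over the vectors $\bv z$ supported in $S$. We put $\bv h(S)=\bv x^\star-\bv x(S)$ and $\bv v(S)=\bv\Phi^t\bv{\Phi h}(S)$, so that $\bv v(S)$ vanishes on $S$.
\item For $\delta\in(0,1)$ and $\theta\in[0,\delta^2]$ we write
\[
d=\delta^2,\qquad\sigma=1-d,\qquad\varrho=\frac d{1+\theta},\qquad\nu=\frac d{1-2\varrho}\quad(\text{when }\varrho<1/2).
\]
\item For $\omega\ge1$, let $\Theta(\delta,\omega)=\{\theta\in[0,d]:\omega^2d\le(1-\theta)(1-2\varrho)\}$ and
\begin{equation}\label{eq:U}
U(\delta,\omega)=\frac1{\delta(1-\delta^2)}\max_{\theta\in\Theta(\delta,\omega)}\sqrt{(1-\delta^2-\theta^2)\Big(1-\frac{2\delta^2}{1+\theta}\Big)},
\end{equation}
with $U(\delta,\omega)=0$ if $\Theta(\delta,\omega)$ is empty.
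\end{enumerate}
For $\omega=1$ the inequality defining $\Theta$ reads $3d\le1+\theta(d-\theta)$. Hence $\Theta(\delta,1)=[0,d]$ for $d\le1/3$. Since $\theta(d-\theta)\le d^2/4$ and $\Theta(\delta,\omega)\subseteq\Theta(\delta,1)$, we also have
\begin{equation}\label{eq:small}
\Theta(\delta,\omega)\ne\emptyset\ \Longrightarrow\ d<0.35.
\end{equation}
If $(\omega^2+2)d\le1$, then $0\in\Theta(\delta,\omega)$ and $\sqrt{1-2d}\le\delta\sqrt\sigma\,U(\delta,\omega)\le1$.

\begin{define}[Restricted isometry constant \cite{CT}]
The constant $\delta_s$ is the least number such that $\big|\nm{\bv{\Phi u}}^2-\nm{\bv u}^2\big|\le\delta_s\nm{\bv u}^2$ for all $s$-sparse $\bv u$.
\end{define}
It follows that
\begin{equation}\label{eq:rip}
\nm{((\bv\Phi^t\bv\Phi-\bv I)\bv u)_T}\le\delta_{|T|}\nm{\bv u}\qquad\text{whenever }\supp(\bv u)\subseteq T.
\end{equation}
For $\bv u=\bv h(S)$ and $T=\Lambda\cup S$ this gives $\nm{\bv h(S)_S}\le\delta_{2K}\nm{\bv h(S)}$, and hence the standard estimate~\cite{F}
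\begin{equation}\label{eq:Eh}
E(S)\le\nm{\bv h(S)}^2\le E(S)/(1-\delta_{2K}^2).
\end{equation}

The next lemma will be used to count iterations. Its first part is a simpler relative, for unsigned sums, of a lemma of Goemans reported by Radzik~\cite{R}.
\begin{lem}\label{lem:sums}
Give positive weights to a set of at most $K$ elements, and let $w(M)$ be the total weight of a subset $M$. A sequence of subsets $M_0,M_1,\dots,M_K$ satisfies $M_K=\emptyset$ under either of the following conditions:
\begin{enumerate}
\item $2w(M_{k+1})\le w(M_k)$ for all $k<K$;
\item $\frac95w(M_{k+1}\cap M_k)+\frac52w(M_{k+1}\setminus M_k)\le w(M_k)$ for all $k<K$.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix~\ref{app:sums}.\end{proof}

\section{The RHTP algorithm}
As in \cite{MC}, let $\psi_j(t)=t-\gamma_jg_j'(t)$ and $\bv\Psi(\bv x)=[\psi_1(x_1)\cdots\psi_n(x_n)]^t$. The algorithm is recalled in Table~\ref{tab:alg}. We call $|u_j^k|$ the \emph{score} of $j$. Ties may be broken arbitrarily, and indices of score zero may be left out of $\Lambda^{k+1}$. We start from $\bv x^0=\bv0$ and $\Lambda^0=\emptyset$. The upper bounds below hold for any other start after shifting $k$ by one, since $\bv x^1$ is always a least squares estimate.

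\begin{table}[h]
\caption{Regularized HTP \cite{MC}}\label{tab:alg}
\centering
\begin{tabular}{l}
\hline
\textbf{Input:} $\bv\Phi$, $\bv y$, sparsity level $K$, step size $\mu>0$, maps $\psi_j$.\\
\textbf{For} $k=0,1,2,\dots$\\
\quad 1) $\bv u^k=\bv\Psi(\bv x^k)+\mu\bv v^k$, where $\bv v^k=\bv\Phi^t(\bv y-\bv{\Phi x}^k)$\\
\quad 2) $\Lambda^{k+1}=$ indices of the $K$ largest values $|u_j^k|$\\
\quad 3) $\bv x^{k+1}=\argmin\{\nm{\bv y-\bv{\Phi z}}:\supp(\bv z)\subseteq\Lambda^{k+1}\}$\\
\hline
\end{tabular}
\end{table}

\begin{define}
Let $0<a\le b$ and $1\le\omega\le b/a$. A regularizer has \emph{type} $(a,b,\omega)$ if, for all indices $i,j$ and all real $s,t$,
\begin{equation}\label{eq:type}
a|t|\le|\psi_j(t)|\le b|t|,\qquad\quad|\psi_i(s)|\le|\psi_j(t)|\ \Longrightarrow\ |s|\le\omega|t|.
\end{equation}
\end{define}
The first condition implies the second with $\omega=b/a$. If all $\psi_j$ equal one odd, strictly increasing function, then the second holds with $\omega=1$. No smoothness is needed. Our recovery proofs use \eqref{eq:type} only at the entries of the current iterate. They therefore apply in the setting of \cite{MC}, where $g_j'(0)=0$, with $a=1-L$, $b=1-l$ and $\omega=b/a$. They also allow the regularizer to change between iterations.

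The regularizer enters these proofs only through the following weighted form of the exchange inequality in \cite{F}.
\begin{lem}\label{lem:select}
Let the regularizer have type $(a,b,\omega)$, and let $\alpha_0,\alpha_1,\beta_0,\beta_1\ge0$ satisfy
\[
\alpha_1\omega^2\le\beta_1,\qquad\alpha_1\mu^2/a^2\le\beta_0,\qquad\alpha_0b^2/\mu^2\le\beta_1,\qquad\alpha_0\le\beta_0.
\]
Then, with $M'=\Lambda\setminus\Lambda^{k+1}$ and $W'=\Lambda^{k+1}\setminus\Lambda$,
\[
\alpha_1\|\bv x^k_{M'}\|^2+\alpha_0\|\bv v^k_{M'}\|^2\le\beta_1\|\bv x^k_{W'}\|^2+\beta_0\|\bv v^k_{W'}\|^2.
\]
\end{lem}
\begin{proof}See Appendix~\ref{app:select}.\end{proof}

\section{Theoretical results}
\subsection{Convergence analysis}
The main tool is an inequality between two arbitrary supports. It does not refer to the algorithm.
\begin{lem}\label{lem:lyap}
Let $\theta\in\Theta(\delta,1)$ and $\eta=\delta^2-\delta_{3K}^2>0$. There is a function $V$ on the sets of size at most $K$ such that
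\begin{equation}\label{eq:Vh}
\tfrac\eta2\nm{\bv h(S)}^2\le V(S)\le C_0\nm{\bv h(S)}^2,
\end{equation}
where $C_0$ is an absolute constant, and such that for any two of these sets
\begin{equation}\label{eq:lyap}
V(S')-V(S)+\tfrac\eta2\nm{\bv h(S)}^2\le X^2-Y^2.
\end{equation}
Here $M'=\Lambda\setminus S'$, $W'=S'\setminus\Lambda$, and $X,Y\ge0$ are given by
\[
X^2=\nu\nm{\bv x(S)_{M'}}^2+\frac{(1-\theta)d}{\sigma^2}\nm{\bv v(S)_{M'}}^2,\qquad
Y^2=(1-\theta)\nm{\bv x(S)_{W'}}^2+\frac{\sigma-\theta^2}{\sigma^2}\nm{\bv v(S)_{W'}}^2.
\]
\end{lem}
\begin{proof}See Appendix~\ref{app:lyap}.\end{proof}

\begin{thm}\label{thm:conv}
Let the regularizer have type $(a,b,\omega)$, let $\delta_{3K}<\delta<1$, and assume \eqref{eq:window}. If $\bv e=\bv0$, then $\bv x^k=\bv x^\star$ for all sufficiently large $k$.
\end{thm}
\begin{proof}
Choose $\theta$ attaining the maximum in \eqref{eq:U}, and put
\begin{equation}\label{eq:weights}
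\alpha_1=\nu,\qquad\alpha_0=(1-\theta)d/\sigma^2,\qquad\beta_1=1-\theta,\qquad\beta_0=(\sigma-\theta^2)/\sigma^2.
\end{equation}
The first condition of Lemma~\ref{lem:select} holds because $\theta\in\Theta(\delta,\omega)$. The second and third are the upper and lower bounds in \eqref{eq:window}. The fourth follows from $\theta\le d<0.35$. Since $\bv x^k=\bv x(\Lambda^k)$ and $\bv v^k=\bv v(\Lambda^k)$, we obtain $X\le Y$ for $S=\Lambda^k$, $S'=\Lambda^{k+1}$. Summing \eqref{eq:lyap} gives $\sum_k\|\bv x^k-\bv x^\star\|^2<\infty$. The iterates take only finitely many values, so the terms are eventually zero.
\end{proof}

\subsection{Convergence rate analysis}
We now allow noise. Write $E_k=E(\Lambda^k)$.
\begin{thm}\label{thm:rate}
Let the regularizer have type $(a,b,\omega)$, let $\eta=\delta^2-\delta_{3K}^2>0$, and assume \eqref{eq:window}. There is an absolute constant $C>1$ such that, for all $k,j\ge0$,
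\begin{equation}\label{eq:rate}
E_{k+j}\le\|\bv x^{k+j}-\bv x^\star\|^2\le\frac C\eta\Big(1-\frac\eta C\Big)^jE_k+\frac C{\eta^3}\nm{\bv e}^2.
\end{equation}
\end{thm}
\begin{proof}
The first inequality is immediate. Let $S=\Lambda^k$ and $S'=\Lambda^{k+1}$, and let $\bv P_S^\perp$ be the projection onto the orthogonal complement of the columns indexed by $S$. The vector $\bv x^k-\bv x(S)$ has norm $\|\bv\Phi_S^\dagger\bv e\|\le\nm{\bv e}/\sqrt{1-\delta}$. The vector $\bv v^k-\bv v(S)=\bv\Phi^t\bv P_S^\perp\bv e$ has norm at most $\sqrt{1+\delta}\nm{\bv e}$ on $M'\cup W'$.

By \eqref{eq:small}, these factors and the weights \eqref{eq:weights} are bounded by absolute constants. Lemma~\ref{lem:select} and the triangle inequality thus give $X\le Y+C_1\nm{\bv e}$. Also $Y\le C_1\nm{\bv h(S)}$, by \eqref{eq:rip} and $\bv x(S)_{W'}=-\bv h(S)_{W'}$. Here $C_1$, like $C_2$ below, is absolute. Therefore
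\[
X^2-Y^2\le2C_1^2\nm{\bv h(S)}\nm{\bv e}+C_1^2\nm{\bv e}^2\le\frac\eta4\nm{\bv h(S)}^2+\frac{C_2}\eta\nm{\bv e}^2.
\]
By \eqref{eq:Vh} and \eqref{eq:lyap}, $V(\Lambda^{k+1})\le(1-\eta/(4C_0))V(\Lambda^k)+C_2\nm{\bv e}^2/\eta$. Iterating,
\[
V(\Lambda^{k+j})\le\Big(1-\frac\eta{4C_0}\Big)^jV(\Lambda^k)+\frac{4C_0C_2}{\eta^2}\nm{\bv e}^2.
\]
The result follows from \eqref{eq:Eh}, \eqref{eq:Vh} and the bound on $\bv x^{k+j}-\bv x(\Lambda^{k+j})$.
\end{proof}

\subsection{Necessity of the step size window}
We say that RHTP \emph{fails} on a noiseless instance if, started from zero, it has $\Lambda\not\subseteq\Lambda^k$ for every $k$ and every way of breaking ties. The next lemma turns a fixed point or a cycle into a failure.
\begin{lem}\label{lem:embed}
Let $\psi$ be odd and strictly increasing, let $t>0$, and let $\bv G$ be symmetric with $\nm{\bv G-\bv I}<\delta$. Consider a noiseless instance with matrix $\bv G^{1/2}$ and sparsity level $K_0$. Let $S,S'$ be sets of size $K_0$, possibly equal, neither of which contains the true support. Suppose that RHTP passes from $S$ to $S'$ and from $S'$ to $S$, and that each time the rejected scores are at most $\psi(t)$ and strictly below the selected ones. Then for every $K>K_0$ there is an instance of sparsity level $K$, with $\nm{\bv\Phi^t\bv\Phi-\bv I}<\delta$, on which RHTP fails. It has $K-K_0$ additional coordinates, all of which use the map $\psi$.
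\end{lem}
\begin{proof}See Appendix~\ref{app:embed}.\end{proof}

We construct $\bv G$ using two elementary facts. First, if $\bv h\ne\bv0$ and $\nm{\bv v-\bv h}<\delta\nm{\bv h}$, there is a symmetric $\bv G$ with $\bv{Gh}=\bv v$ and $\nm{\bv G-\bv I}<\delta$. Indeed, $\bv G-\bv I$ can be taken to be a multiple of a reflection or of the identity. Second, if $\bv v=\sigma\bv p$ and $\bv h=\bv p-\bv r$, then
\begin{equation}\label{eq:pr}
d\nm{\bv h}^2-\nm{\bv v-\bv h}^2=\sigma\big(d\nm{\bv p}^2-\nm{\bv r}^2\big).
\end{equation}

\begin{thm}\label{thm:fail}
Let $\delta\in(0,1)$ and $\omega\ge1$. Let $\psi$ be odd and strictly increasing, let $t>0$, and put $\lambda=\mu t/\psi(t)$. RHTP fails on some instance with $\nm{\bv\Phi^t\bv\Phi-\bv I}<\delta$ in each of the following cases.
\begin{enumerate}
\item $\lambda<\delta/(1-\delta^2)$. Here $K\ge2$ is arbitrary and all $\psi_j$ equal $\psi$.
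\item $\lambda\ge\omega\delta/(1-\delta^2)$ and $\lambda>U(\delta,\omega)$. Here $K$ is any sufficiently large integer, and each $\psi_j$ is $\psi$ or $\psi(\omega\,\cdot)$. If $\omega=1$ and $\delta\le1/\sqrt3$, any $K\ge3$ will do.
\end{enumerate}
\end{thm}
\begin{proof}
1) Choose $p_0$ with $t/\delta<p_0<\psi(t)/(\mu\sigma)$. Let $\bv x^\star=\bv p=(p_0,0)$ and $\bv r=(0,t)$. By \eqref{eq:pr} there is a symmetric $\bv G$ with $\nm{\bv G-\bv I}<\delta$ and $\bv G(\bv p-\bv r)=\sigma\bv p$. The least squares estimate on $S=\{2\}$ is then $(0,t)$, and the two scores are $\mu\sigma p_0<\psi(t)$. Apply Lemma~\ref{lem:embed} with $S'=S$.

2) We construct a cycle of length two in three steps.

\emph{Choice of parameters.} Put $f_1(\theta)=(1-\theta)/\omega^2$ and $f_0(\theta)=(\sigma-\theta^2)/(\lambda\sigma)^2$. For $d\le0.35$, the inequality $\lambda>U(\delta,\omega)$ is equivalent to
\[
\kappa:=\max_{0\le\theta\le d}\frac{\min\{f_0(\theta),f_1(\theta)\}}{\nu(\theta)}<1.
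\]
The number $\kappa$ is continuous in $d$, and $\kappa<1$ at $d=0.35$ by \eqref{eq:small}. We can therefore choose $\delta'\in(0,\delta)$ such that $\delta'^2\le0.35$ and $\kappa<1$ at $\delta'$. For the rest of the proof, $d,\sigma,\varrho,\nu,\kappa$ refer to $\delta'$. We still have $\lambda\sigma\ge\omega\sqrt d$.

Let $p_0=1/(1-2\varrho)$. Then $\nu=dp_0$, and its derivative in $\theta$ is $\nu'=-2\varrho^2p_0^2$. At $\theta=d$ we have $-\nu'/\nu=2d/((1+d)\sigma)$. This is smaller than both $-f_1'/f_1=1/\sigma$ and $-f_0'/f_0=2d/(\sigma-d^2)$. Hence the maximum defining $\kappa$ is attained at some $\theta\in[0,d)$, which we fix. Put
\[
\xi_1=\frac1{\omega\sqrt\kappa},\qquad\xi_0=\frac1{\lambda\sigma\sqrt\kappa}.
\]
We claim that there are $\pi_+,\pi_-,\pi_0\ge0$ with sum one such that
\begin{equation}\label{eq:mix}
\begin{split}
\pi_+(1-\theta)\xi_1^2+\pi_-(1+\theta)\xi_1^2+\pi_0(\sigma-\theta^2)\xi_0^2&=\nu,\\
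(\pi_+-\pi_-)\xi_1^2+2\pi_0\theta\xi_0^2&=-\nu',
\end{split}
\end{equation}
and such that $\pi_0>0$ only if $(\sigma-\theta^2)\xi_0^2=\nu$.

Indeed, the minimum of the two functions $f_i/\kappa-\nu$ attains its maximum, zero, at $\theta$. If $\theta>0$, some convex combination of those of the two functions that vanish at $\theta$ has derivative zero there. This gives \eqref{eq:mix} with $\pi_-=0$. If $\theta=0$, then $f_0/\kappa-\nu$ has positive derivative at $\theta$. So $f_1/\kappa-\nu$ must vanish and have nonpositive derivative there, which means $0<-\nu'\le\xi_1^2=\nu$. We then take $\pi_0=0$ and $\pi_+-\pi_-=-\nu'/\xi_1^2$.

\emph{Construction of the matrix.} Choose nonnegative integers $N_\bullet=\pi_\bullet N+\mathcal O(1)$, for $\bullet\in\{+,-,0\}$, with sum $N$ and with $N_0=0$ if $\pi_0=0$. Define vectors $\bv p,\bv r,\bv x$ and a symmetric signed permutation matrix $\bv\Pi$ by concatenating the following blocks.
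\[
\begin{array}{c|c|c|c|c|c|c}
\text{block}&\text{copies}&\bv p&\bv r&\bv x&\bv\Pi&\text{map}\\\hline
\mathsf T&N&(p_0,0)&(\varrho p_0,-\varrho p_0)&(0,1)&\text{swap}&\psi\\
\mathsf W_\pm&N_\pm&0&\xi_1&\xi_1&\pm1&\psi(\omega\,\cdot)\\
\mathsf W_0&N_0&(\xi_0,0)&(\xi_0,\theta\xi_0)&(0,\theta\xi_0)&\text{swap}&\psi
\end{array}
\]
Let $\bv h=\bv p-\bv r$, $\bv v=\sigma\bv p$ and $\bv x^\star=t(\bv x+\bv h)$. Then $\bv x^\star$ equals $t(1-\varrho)p_0$ on the $K_0=2N$ coordinates of the $\mathsf T$ blocks and is zero elsewhere. In particular, $\bv{\Pi x}^\star=\bv x^\star$.

Put $Q_0=d\nm{\bv p}^2-\nm{\bv r}^2$ and $Q_1=d\,\bv p^t\bv{\Pi p}-\bv r^t\bv{\Pi r}$. The blocks $\mathsf T,\mathsf W_\pm,\mathsf W_0$ contribute $-\nu'$, $\mp\xi_1^2$, $-2\theta\xi_0^2$ to $Q_1$, respectively. They contribute $\nu$, $-(1\mp\theta)\xi_1^2$, $-(\sigma-\theta^2)\xi_0^2$ to $Q_0-\theta Q_1$. By \eqref{eq:mix}, both $Q_0$ and $Q_1$ stay bounded as $N\to\infty$.

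Let $\bv h_\pm=(\bv h\pm\bv{\Pi h})/2$, and define $\bv v_\pm$ in the same way. By \eqref{eq:pr},
\[
d\nm{\bv h_\pm}^2-\nm{\bv v_\pm-\bv h_\pm}^2=\sigma(Q_0\pm Q_1)/2.
\]
The $\mathsf T$ blocks give $\nm{\bv h_\pm}^2\ge N/2$, and $d<\delta^2$. Thus $\nm{\bv v_\pm-\bv h_\pm}<\delta\nm{\bv h_\pm}$ for large $N$. Applying the first elementary fact on each eigenspace of $\bv\Pi$, we obtain a symmetric $\bv G$ that commutes with $\bv\Pi$ and satisfies $\bv{Gh}=\bv v$ and $\nm{\bv G-\bv I}<\delta$.

If $\omega=1$ and $d\le1/3$, then $f_1\ge\nu$ on $[0,d]$, so $f_1/\kappa-\nu$ does not vanish and $\pi_0=1$. In that case $N=N_0=1$ already gives $Q_0=Q_1=0$, and $K_0=2$.

\emph{Verification of the cycle.} Let $S$ consist of the $\mathsf W_\pm$ coordinates and the second coordinates of all other blocks. Then $|S|=K_0$ and $\bv v_S=\bv0$, so $t\bv x$ is the least squares estimate on $S$.

We first check that $\lambda\sigma p_0>1$. Since $\kappa<1$, either $f_0(\theta)<\nu$ or $f_1(\theta)<\nu$. In the first case, $(\lambda\sigma)^2>(\sigma-\theta^2)/\nu\ge d/\nu\ge p_0^{-2}$. In the second, $(\lambda\sigma)^2\ge\omega^2d>(1-\theta)/p_0\ge p_0^{-2}$, because $\theta\le2\varrho$. Also, if $N_0>0$, then $\xi_0^2=\nu/(\sigma-\theta^2)<3$, and hence $\theta\xi_0<1$. The scores are therefore
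\[
\begin{array}{lll}
\mathsf T:&\lambda\sigma p_0\,\psi(t)>\psi(t),&\quad\psi(t);\\
\mathsf W_\pm:&\psi(t/\sqrt\kappa)>\psi(t);&\\
\mathsf W_0:&\psi(t)/\sqrt\kappa>\psi(t),&\quad\psi(\theta\xi_0t)\le\psi(t).
\end{array}
\]
Exactly $K_0$ scores exceed $\psi(t)$, and their indices form the image $S'$ of $S$ under the swaps. By symmetry, the estimate on $S'$ is $t\bv{\Pi x}$ and the next support is $S$. Each of $S,S'$ misses half of the true support, so Lemma~\ref{lem:embed} applies.
\end{proof}

These examples can be made underdetermined by taking a direct sum with any wide matrix that has $\delta_{3K}<\delta$, and extending the signal by zero. The added coordinates always have score zero. We can now state the main theorem.

\begin{thm}\label{thm:main}
Let $\delta\in(0,1)$ and $\mu>0$. Say that RHTP \emph{succeeds at level $\delta$} if, for every $K$ and every $\bv\Phi$ with $\delta_{3K}<\delta$, it recovers every $K$-sparse vector from noiseless measurements.
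\begin{enumerate}
\item RHTP succeeds at level $\delta$ for all regularizers of type $(a,b,\omega)$ if and only if \eqref{eq:window} holds. If \eqref{eq:window} is violated, it fails for a quadratic regularizer of that type.
\item Let all $\psi_j$ equal a given odd, strictly increasing function $\psi$. Then RHTP succeeds at level $\delta$ if and only if
\begin{equation}\label{eq:pointwise}
\frac\delta{1-\delta^2}\le\frac{\mu t}{\psi(t)}\le U(\delta,1)\qquad\text{for all }t>0.
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
1) Sufficiency is Theorem~\ref{thm:conv}. If $\mu<b\delta/\sigma$, apply the first part of Theorem~\ref{thm:fail} with $\psi(t)=bt$. Otherwise $\mu/a\ge\omega\delta/\sigma$, and if $\mu>aU(\delta,\omega)$ the second part applies with $\psi(t)=at$. The maps used are linear, with slope $b$ in the first case and slopes $a$ and $\omega a\le b$ in the second. They come from quadratic regularizers of type $(a,b,\omega)$.

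2) Under \eqref{eq:pointwise}, the regularizer has type $(\mu/U(\delta,1),\mu\sigma/\delta,1)$, so Theorem~\ref{thm:conv} applies. If \eqref{eq:pointwise} is violated at some $t$, apply Theorem~\ref{thm:fail} with $\omega=1$.
\end{proof}
Thus RHTP with a common odd, increasing $\psi$ succeeds at level $\delta$ exactly when HTP does so for each of the step sizes $\mu t/\psi(t)$.

\subsection{Analysis of the number of iterations}
We begin with a bound that holds in the whole window and does not depend on the signal.
\begin{thm}\label{thm:OK}
Under the assumptions of Theorem~\ref{thm:rate}, let $c=\lceil(C/\eta)\ln(4C/\eta)\rceil$. For all $k\ge c(K+1)$,
\[
\|\bv x^k-\bv x^\star\|^2\le2C\eta^{-3}\nm{\bv e}^2.
\]
In particular, $\Lambda\subseteq\Lambda^k$ for these $k$ if $\min_{i\in\Lambda}|x_i^\star|^2>2C\eta^{-3}\nm{\bv e}^2$.
\end{thm}
\begin{proof}
Let $Z=C\eta^{-3}\nm{\bv e}^2$. For $j\ge c$, the right side of \eqref{eq:rate} is at most $E_k/4+Z$. Suppose that $E_{ic}>4Z$ for $i=0,\dots,K$. Then the sets $\Lambda\setminus\Lambda^{ic}$ are nonempty and their energies decrease by at least half at each step, contrary to Lemma~\ref{lem:sums}. Hence $E_{ic}\le4Z$ for some $i\le K$. Apply \eqref{eq:rate} from iteration $ic$.
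\end{proof}
We have not optimized $c$. On a smaller region we can give the optimal count.

\begin{thm}\label{thm:K}
Let the regularizer have type $(a,b,\omega)$, and let $\bv e=\bv0$ and $\delta_{3K}<1$. For some $\tau\in(0,1]$, put $\bar d=(1-\tau)\delta_{2K}^2+\tau\delta_{3K}^2$, $\bar\sigma=1-\bar d$, and
\[
\rho_0=\bar d\Big(1+\max\Big\{\frac{b^2}{\mu^2\bar\sigma},\frac1\tau\Big\}\Big),\qquad
\rho_1=\bar d\Big(\frac1{\bar\sigma}+\max\Big\{\frac{\omega^2}{\bar\sigma},\frac{\mu^2}{a^2\tau}\Big\}\Big).
\]
Suppose that $\max\{\rho_0,\rho_1\}\le1/2$, or that $\rho_0\le5/9$ and $\rho_1\le2/5$. Then $\bv x^k=\bv x^\star$ for all $k\ge K$.
\end{thm}
\begin{proof}
Let $S=\Lambda^k$, $M=\Lambda\setminus S$, $M'=\Lambda\setminus\Lambda^{k+1}$ and $W'=\Lambda^{k+1}\setminus\Lambda$. Drop the argument $S$ from $\bv x,\bv h,\bv v$. Apply \eqref{eq:rip} on $\Lambda\cup S$ and on $\Lambda\cup S\cup W'$, square, and average with weights $1-\tau$ and $\tau$. This gives
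\begin{equation}\label{eq:budget}
\nm{(\bv v-\bv h)_M}^2+\bar\sigma\nm{\bv h_S}^2+\tau\nm{\bv v_{W'}}^2\le\bar d\nm{\bv x^\star_M}^2.
\end{equation}
Let $1/\alpha_0$ and $1/\alpha_1$ be the maxima appearing in $\rho_0$ and $\rho_1$. Lemma~\ref{lem:select} applies with $\beta_1=\bar\sigma$ and $\beta_0=\tau$. By the Cauchy--Schwarz inequality,
\begin{align*}
|x_i^\star|^2&\le(1+1/\alpha_0)\big((v_i-h_i)^2+\alpha_0v_i^2\big),&&i\in M'\cap M,\\
|x_i^\star|^2&\le(1/\bar\sigma+1/\alpha_1)\big(\bar\sigma h_i^2+\alpha_1x_i^2\big),&&i\in M'\setminus M=M'\cap S.
\end{align*}
Summing and using Lemma~\ref{lem:select},
\[
\frac{\|\bv x^\star_{M'\cap M}\|^2}{1+1/\alpha_0}+\frac{\|\bv x^\star_{M'\setminus M}\|^2}{1/\bar\sigma+1/\alpha_1}
\le\nm{(\bv v-\bv h)_M}^2+\bar\sigma\nm{\bv h_{M'\cap S}}^2+\bar\sigma\nm{\bv x_{W'}}^2+\tau\nm{\bv v_{W'}}^2.
\]
Since $\bv x_{W'}=-\bv h_{W'\cap S}$, the right side is at most $\bar d\nm{\bv x_M^\star}^2$ by \eqref{eq:budget}. If $\bar d=0$, then $M'=\emptyset$. Otherwise
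\[
\|\bv x^\star_{M'\cap M}\|^2/\rho_0+\|\bv x^\star_{M'\setminus M}\|^2/\rho_1\le\nm{\bv x^\star_M}^2.
\]
Lemma~\ref{lem:sums}, with the weights $|x_i^\star|^2$, gives $\Lambda\subseteq\Lambda^K$. The last inequality shows that the inclusion persists.
\end{proof}

For example, let $\delta_{3K}\le\delta$ and $(3+2\omega^2)d\le1$. With $\tau=1$ we obtain recovery in $K$ iterations for
\begin{equation}\label{eq:Kwindow}
b\sqrt{\frac{2d}{\sigma(1-2d)}}\le\mu\le a\sqrt{\frac{1-3d}{2d\sigma}}.
\end{equation}
As $\delta\to0$, each endpoint differs from the corresponding endpoint of \eqref{eq:window} by a factor that tends to $\sqrt2$. The second alternative in Theorem~\ref{thm:K} covers the hypothesis of \cite{MC}.

\begin{thm}\label{thm:MC}
Under \eqref{eq:MC}, RHTP recovers every $K$-sparse vector from noiseless measurements in at most $K$ iterations. Conversely, for every $K$ and $\delta\in(0,1)$ there is an instance with $\delta_{3K}<\delta$ on which RHTP needs at least $K$ iterations, for every step size and all maps with $\psi_j(0)=0$.
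\end{thm}
\begin{proof}
Write $x=\delta_{2K}$, $z=\delta_{3K}$, $c_0=1-1/\sqrt3$ and $\omega=b/a$. Condition \eqref{eq:MC} gives
\begin{equation}\label{eq:conseq}
\frac b\mu<\frac{1-z}{c_0},\qquad\frac\mu a<\frac1{1+x},\qquad1\le\omega^2<\frac{1-z}{c_0(1+x)}.
\end{equation}
We also have $z\le2x$. To see this, split a $3K$-sparse vector into $K$-sparse parts $\bv u_1,\bv u_2,\bv u_3$ with disjoint supports. The quadratic form $\mathcal Q$ of $\bv\Phi^t\bv\Phi-\bv I$ satisfies
\[
\mathcal Q(\bv u_1+\bv u_2+\bv u_3)=\sum_{i<j}\Big(\tfrac34\mathcal Q(\bv u_i+\bv u_j)-\tfrac14\mathcal Q(\bv u_i-\bv u_j)\Big),
\]
and each summand has absolute value at most $x(\|\bv u_i\|^2+\|\bv u_j\|^2)$.

Thus $(x,z)$ lies in the triangle with vertices $(0,0)$, $(\delta_*,\delta_*)$ and $(x_*,2x_*)$, where
\[
\delta_*=\frac{1-c_0}{1+c_0}=0.40582\ldots,\qquad x_*=\frac{1-c_0}{2+c_0}=0.23831\ldots.
\]
Take $\tau=1/2$ and put $s=\sqrt{\bar d}\in[x,z]$. As $s$ is convex in $(x,z)$, evaluation at the vertices gives $s\le\delta_*$ and $s\le0.305(1+x)$. The function $\varphi(s)=s^2(1-s)/(1+s)$ increases on $[0,1/2]$, and $\varphi(\delta_*)=c_0\delta_*^2$. By \eqref{eq:conseq} and $z\ge s$,
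\[
\rho_0\le\max\{s^2+\varphi(s)/c_0^2,\ 3s^2\}\le\delta_*^2(1+1/c_0)<0.5545<5/9.
\]

Next we show that $s^2\omega^2\le\delta_*^2$. For $s\le1/4$ this follows from $\omega^2<1/c_0$. Let $s>1/4$. From $s^2-x^2=z^2-s^2$ and $z+s\le\frac32(x+s)$ we get $s-x\le\frac32(z-s)$. Hence
\[
(1-s)(1+x)-(1-z)(1+s)=(z-s)(1+s)-(s-x)(1-s)\ge0,
\]
and \eqref{eq:conseq} gives $s^2\omega^2\le\varphi(s)/c_0\le\delta_*^2$. Since $\delta_*^2/(1-\delta_*^2)<0.198$, it follows that
\[
\rho_1\le0.198+\max\{0.198,\ 2(0.305)^2\}<2/5.
\]
Theorem~\ref{thm:K} now proves the first assertion.

For the converse, let $0<\epsilon<\delta/K$. Let $\bv\Phi^t\bv\Phi$ be block diagonal, with $K$ blocks $(1-\epsilon)\bv I+\epsilon\bv1\bv1^t$ of size $K$. Then $\delta_{3K}<\delta$. Let $\bv x^\star$ have the single nonzero entry $(\epsilon/2)^j$ in block $j$. Suppose that $\Lambda^k$ lies in the first $k<K$ blocks. The $K$ scores in block $k+1$ are then at least $\mu\epsilon(\epsilon/2)^{k+1}$, while those in later blocks are at most $\mu(\epsilon/2)^{k+2}$. So $\Lambda^{k+1}$ lies in the first $k+1$ blocks. By induction, the last block is not reached before iteration $K$.
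\end{proof}

\section{Numerical illustration}
Table~\ref{tab:num} evaluates the windows for $a=b=\omega=1$, with $\delta$ in place of $\delta_{2K}$ and $\delta_{3K}$. The entries are rounded values of the formulas above.
\begin{table}[h]
\caption{Step size windows}\label{tab:num}
\centering
\begin{tabular}{c|c|c|c|c}
$\delta$&\eqref{eq:MC}, from \cite{MC}&\eqref{eq:foucart}, from \cite{F}&\eqref{eq:Kwindow}, $K$ iterations&\eqref{eq:window}, exact\\\hline
0.1&(0.47, 0.91)&(0.47, 1.43)&[0.14, 7.00]&[0.10, 9.95]\\
0.2&(0.53, 0.83)&(0.53, 1.31)&[0.30, 3.39]&[0.21, 4.90]\\
0.3&(0.60, 0.77)&(0.60, 1.21)&[0.49, 2.11]&[0.33, 3.18]\\
0.4&(0.70, 0.71)&(0.70, 1.13)&[0.75, 1.39]&[0.48, 2.29]\\
0.5&empty&(0.85, 1.05)&not applicable&[0.67, 1.72]
\end{tabular}
\end{table}

For a nonlinear example, take one of the settings simulated in \cite{MC}: $g_j(t)=\sqrt{t^2+0.42^2}$ and $\gamma_j=\mu=0.3$. Here $a=2/7<\mu$, so \eqref{eq:MC} holds for no matrix. The ratio $\mu t/\psi(t)$ ranges over $(0.3,1.05)$. By Theorem~\ref{thm:main}, this version of RHTP succeeds at level $\delta$ if and only if $\delta\le(\sqrt{34}-5)/3\approx0.277$.

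\appendices
\section{Proof of Lemmas}
\subsection{Proof of Lemma~\ref{lem:sums}}\label{app:sums}
Order the weights as $w_1\le w_2\le\cdots$, and put $W_j=w_1+\dots+w_j$, $W_0=0$. Define the level of $M$ by $\ell(M)=\min\{j:w(M)\le W_j\}\le K$. If $\ell(M)\ge j\ge1$, then $w(M)>W_{j-1}$. So $M$ contains an index $i\ge j$, and $2w(M)>W_{j-1}+w_j$. Therefore
\begin{equation}\label{eq:level}
w(M)\le W_j/2\ \Longrightarrow\ \ell(M)\le j-1.
\end{equation}
Under the first condition, the level thus drops at each step until it is zero.

Under the second condition, $w(M_{k+1})\le\frac59w(M_k)$, so the level does not increase. It suffices to show that if $\ell(M_k)=\ell(M_{k+1})=j\ge1$, then $j\ge2$ and $\ell(M_{k+2})\le j-2$. Induction on $j$ then shows that a set of level $j$ leads to the empty set within $j$ steps.

The set $M_{k+1}$ contains an index $i\ge j$, and $w_j\le w(M_{k+1})\le\frac59W_j$ forces $j\ge2$. Normalize so that $W_{j-1}=1$, and put $t=w_j$. Then $\max\{1,t\}\le w(M_{k+1})\le\frac59(1+t)$, so $\frac45\le t\le\frac54$. It follows that $w(M_{k+2})\le\frac{25}{36}<w_i$, and hence $i\notin M_{k+2}$. Consequently,
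\begin{align*}
\tfrac52w(M_{k+2})&\le w(M_{k+1})+\tfrac7{10}w(M_{k+2}\cap M_{k+1})\\
&\le\tfrac{17}{10}w(M_{k+1})-\tfrac7{10}t\le\tfrac{17}{18}(1+t)-\tfrac7{10}t\le\tfrac54.
\end{align*}
Thus $w(M_{k+2})\le W_{j-1}/2$, and \eqref{eq:level} completes the proof.

\subsection{Proof of Lemma~\ref{lem:select}}\label{app:select}
We drop the superscript $k$ and write $S=\Lambda^k$. On $S$ we have $v_i=0$, and the score is $|\psi_i(x_i)|$. Off $S$ we have $x_i=0$, and the score is $\mu|v_i|$. If $|\Lambda^{k+1}|<K$, all scores on $M'$ vanish, and so does the left side of the inequality.

Otherwise $|M'|\le|W'|$. Assign distinct partners $j\in W'$ to the indices $i\in M'$. The score of $i$ is at most that of $j$, so \eqref{eq:type} gives
\[
\begin{array}{llll}
|x_i|\le\omega|x_j|&\text{if }i\in S,\ j\in S;\qquad&a|x_i|\le\mu|v_j|&\text{if }i\in S,\ j\notin S;\\
\mu|v_i|\le b|x_j|&\text{if }i\notin S,\ j\in S;&|v_i|\le|v_j|&\text{if }i\notin S,\ j\notin S.
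\end{array}
\]
In each case $\alpha_1x_i^2+\alpha_0v_i^2\le\beta_1x_j^2+\beta_0v_j^2$. Summing over the pairs proves the lemma.

\subsection{Proof of Lemma~\ref{lem:lyap}}\label{app:lyap}
\emph{Constants.} Define
\begin{gather*}
s=1-\theta-\varrho,\qquad\zeta=\theta(1-\theta),\qquad\chi=\frac\theta{2\varrho},\qquad P=\chi s,\qquad B=\frac{\theta^2(2-\theta)}{2\sigma},\\
D_1=s+2\theta\varrho-\varrho^2,\qquad D=\frac{\chi D_1-\varrho}{1-\varrho},\qquad N=(1-\theta)(1-2\varrho)-\varrho(d-\theta).
\end{gather*}
The identities below are checked by substituting $d=\varrho(1+\theta)$ and $\theta=2\chi\varrho$.

By \eqref{eq:small}, $\theta,\varrho\le d<0.35$, so $s>0.3$ and $B<0.19$. From $\theta\le d$ we get $\chi\le(1+\theta)/2<0.68$ and $0\le P\le1/2$. Moreover, $0\le D_1\le1-\varrho$, so $-1<D\le\chi$. Finally, $\theta\in\Theta(\delta,1)$ gives
\begin{equation}\label{eq:N}
\nu\le1-\theta,\qquad\varrho\sigma\le d(1-\varrho)\le N\le1-\theta.
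\end{equation}

\emph{Definition of $V$.} Let $q(p,r)=dp^2-r^2$. With $u=r-\varrho p$, define the quadratic form
\begin{align}
R(p,r)&=\big(d-\varrho^2+\tfrac12\theta\varrho s\big)p^2-(2+\theta)\varrho\,pu-Du^2\label{eq:R1}\\
&=q(p,r)+\frac{\theta\varrho}{2s}(u-sp)^2+\Big(1-D-\frac{\theta\varrho}{2s}\Big)u^2.\label{eq:R2}
\end{align}
The last coefficient is positive, because $D<0.68$ and $\theta\varrho/(2s)<0.21$. Put $\bv p=\bv v(S)/\sigma$ and $\bv r=\bv p-\bv h(S)$, and let $V(S)=\sum_iV_i(S)$, where
\[
V_i(S)=\begin{cases}
(B-P)r_i^2,&i\in\Lambda\cap S,\\
R(p_i,r_i)-Bq(p_i,r_i),&i\in\Lambda\setminus S,\\
(B-\theta/2)r_i^2,&i\in S\setminus\Lambda,\\
0,&\text{otherwise.}
\end{cases}
\]
All coefficients are bounded by absolute constants. By \eqref{eq:rip}, the restrictions of $\bv p$ and $\bv r$ to $\Lambda\cup S$ have norms at most an absolute constant times $\nm{\bv h(S)}$. This gives the upper bound in \eqref{eq:Vh}. The lower bound follows from \eqref{eq:lyap} with $S'=\Lambda$, for which $V(S')=X=Y=0$. It remains to prove \eqref{eq:lyap}.

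\emph{The isometry inequality for two supports.} Let $T=\Lambda\cup S\cup S'$, and mark the quantities belonging to $S'$ by primes. For $i\in T$ put
\[
F_i=(1-B)q(p_i,r_i)+Bq(p_i',r_i')-\theta(dp_ip_i'-r_ir_i')+\zeta(r_ip_i'-r_i'p_i).
\]
The last terms sum to $\zeta(\bv h'^t\bv v-\bv h^t\bv v')/\sigma$, which is zero because $\bv\Phi^t\bv\Phi$ is symmetric. Let $\kappa_0=\sigma/(2(2-\theta))<0.31$ and $\epsilon=\theta/(2\kappa_0)$, so that $\kappa_0\epsilon^2=B$. Then
\[
\sum_{i\in T}F_i=(1-B-\kappa_0)\sum_{i\in T}q(p_i,r_i)+\kappa_0\sum_{i\in T}q(p_i-\epsilon p_i',r_i-\epsilon r_i').
\]
Both $\bv h$ and $\bv h-\epsilon\bv h'$ are supported in $T$, and $|T|\le3K$. By \eqref{eq:rip} and \eqref{eq:pr}, the first sum on the right is at least $\eta\nm{\bv h}^2$ and the second is nonnegative. As $1-B-\kappa_0>1/2$,
\begin{equation}\label{eq:F}
\sum_{i\in T}F_i\ge\tfrac\eta2\nm{\bv h}^2.
\end{equation}

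\emph{The coordinate inequalities.} We bound $H_i=F_i+V_i(S')-V_i(S)$ in each of the seven possible cases, omitting the index $i$. On $S$ we have $p=0$ and $x=x^\star+r$. Off $S$ we have $p-r=x^\star$. The same relations hold with primes.
\begin{enumerate}
\item $i\notin\Lambda$, $i\in S'\setminus S$. Here $r=p$ and $p'=0$, and
\[
H=-(\sigma-\theta^2)p^2-\tfrac\theta2(r'-\theta p)^2\le-(\sigma-\theta^2)p^2.
\]
\item $i\notin\Lambda$, $i\in S\cap S'$. Here $p=p'=0$ and $x=r$, and
\[
H=-(1-\theta)r^2-\tfrac\theta2(r-r')^2\le-(1-\theta)x^2.
\]
\item $i\notin\Lambda$, $i\in S\setminus S'$. Here $p=0$ and $r'=p'$, and
\[
H=-(1-\theta/2)(r-\theta p')^2\le0.
\]
\item $i\in\Lambda$, $i\in S\cap S'$. Here $H=-(1-P)r^2+\theta rr'-Pr'^2$. This is nonpositive, since $4P(1-P)\ge2P=\theta s/\varrho\ge\theta^2$.
\item $i\in\Lambda$, $i\in S'\setminus S$. Here $p'=0$. With $u=r-\varrho p$, \eqref{eq:R2} gives
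\begin{align*}
H&=q(p,r)-R(p,r)+\theta r'(u-sp)-Pr'^2\\
&=-\frac\theta{2\varrho s}\big(sr'-\varrho(u-sp)\big)^2-\Big(1-D-\frac{\theta\varrho}{2s}\Big)u^2\le0.
\end{align*}
\item $i\in\Lambda$, $i\in S\setminus S'$. Here $p=0$, $x=p'-r'+r$, and
\[
H=-(1-P)r^2+r(\theta r'+\zeta p')+R(p',r').
\]
Substitute $u=r'-\varrho p'$ and $z=r+\varrho p'$, so that $x=(1-2\varrho)p'+z-u$. By \eqref{eq:R1}, the coefficients of $p'^2$, $p'u$ and $p'z$ in $\nu x^2-H$ all vanish, leaving
\[
\nu x^2-H=(1-P+\nu)z^2-(\theta+2\nu)zu+(D+\nu)u^2.
\]
The first coefficient is positive. The determinant $\Delta=(1-P+\nu)(D+\nu)-(\nu+\theta/2)^2$ satisfies
\[
(1-\varrho)\Delta=\chi D_1(1-P)+\frac\theta2\Big((1-\theta)(1-\nu)+\varrho-\frac{(1-\varrho)\theta}2\Big)\ge0,
\]
because $\nu\le1$ and $\theta\le2\varrho$. Hence $H\le\nu x^2$.
\item $i\in\Lambda$, $i\notin S\cup S'$. Here $p-r=p'-r'$, so $p'=p+t$ and $r'=r+t$ for some $t$. From \eqref{eq:R1},
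\[
R(p+t,r+t)-R(p,r)=t\big((\theta d+\zeta)(p-r)-2\chi Nr\big)-\chi Nt^2.
\]
It follows that
\begin{align*}
H&=(1-\theta)q(p,r)+R(p',r')-R(p,r)-\theta t(dp-r)-\zeta t(p-r)\\
&=(1-\theta)dp^2-\big((1-\theta)r^2+2\chi(N-\varrho\sigma)rt+\chi Nt^2\big).
\end{align*}
By \eqref{eq:N} and $\chi\le1$, we have $\chi^2(N-\varrho\sigma)^2\le(1-\theta)\chi N$. So the form in parentheses is nonnegative, and $H\le(1-\theta)dp^2$.
\end{enumerate}
Cases 1 and 2 make up $W'$, and cases 6 and 7 make up $M'$. Since $\bv p=\bv v(S)/\sigma$, summation gives $\sum_{i\in T}H_i\le X^2-Y^2$. Together with \eqref{eq:F}, this is \eqref{eq:lyap}.

\subsection{Proof of Lemma~\ref{lem:embed}}\label{app:embed}
Let $\bv x^\star$ be the signal of the given instance, $\bv1_S$ the indicator vector of $S$, and $\bv z$ a unit vector in $\real^{K-K_0}$. Take the matrix and signal
\[
\bv\Phi=\begin{bmatrix}\bv I_{K-K_0}&\epsilon\,\bv z\bv1_S^t\\\bv0&\bv G^{1/2}\end{bmatrix},\qquad\begin{bmatrix}A\bv1\\\bv x^\star\end{bmatrix}.
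\]
Fix $\epsilon>0$ so small that $\nm{\bv\Phi^t\bv\Phi-\bv I}<\delta$, and choose $\bv z$ with $\bv z^t\bv1>0$. As $A\to\infty$, the initial scores of the new coordinates and of the coordinates in $S$ tend to infinity, while all others stay bounded. For large $A$, the first support therefore consists of $S$ and the new coordinates.

Whenever the support contains all new coordinates, the least squares step makes the first $K-K_0$ entries of the residual zero. The old coordinates then have the same estimates and scores as in the given instance. The estimates of the new coordinates are $A+\mathcal O(1)$, so their scores exceed $\psi(t)$ for large $A$. Hence the new coordinates are always retained, and the rest of the support alternates between $S$ and $S'$.

\end{document}
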